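\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\floatstyle{ruled}
\newfloat{algorithm}{htb}{alg}
\floatname{algorithm}{Algorithm}

\title{A polynomial time approximation scheme for scheduling arc shut downs with job limits in series-parallel and related networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some arcs of a capacitated network have to be closed for one of $T$ time periods each, at most $K$ of them may be closed at once, and the total flow over all periods is to be maximized. For series-parallel networks, Boland, Kalinowski and Kaur gave approximation schemes when $T$ is fixed and when the job limit is absent. We remove both restrictions. We give a polynomial time approximation scheme for series-parallel networks in which $T$ and $K$ are part of the input, and the limit may vary from period to period. The scheme extends to planar networks of bounded treewidth, to networks of bounded pathwidth, and to networks of bounded treewidth with bounded integer capacities. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the degree of its run-time cannot be made independent of the accuracy, even for series-parallel networks with unit capacities.

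\medskip
\noindent{\small AMS Classification: 90C27, 90B10, 68W25}
\end{abstract}

\section*{Introduction}

An arc of a transport network is unavailable while it is being maintained, and the resulting loss of throughput depends on which other arcs are closed at the same time. Motivated by a coal supply chain, Boland, Kalinowski, Kapoor and Kaur~\cite{BKKK} studied how to schedule such outages when all of them have unit length. Boland, Kalinowski and Kaur~\cite{BKK} added a limit on the number of simultaneous jobs, which models a shortage of crews or machines. A related problem, with connectivity in place of flow and with time windows for the jobs, was studied by Abed \emph{et al.}~\cite{Abed}.

An instance of Maximum Flow Arc Shutdown Scheduling (\textsc{MFASS}) consists of a network $N=(V,A,s,t,u)$ with $m$ arcs and nonnegative integer capacities, a set $J\subseteq A$ of jobs, a time horizon $T$, and limits $K_1,\ldots,K_T$ with $\sum_iK_i\geqslant|J|$. The main model of~\cite{BKK} has $K_i=K$ for all $i$, and varying limits appear there in Remark~1. For $S\subseteq A$ let $F(S)$ be the maximum value of an $s$-$t$ flow that uses no arc of $S$. We abbreviate $F_0=F(\varnothing)$ and $F_a=F(\{a\})$. A \emph{schedule} is a partition of $J$ into possibly empty sets $S_1,\ldots,S_T$ with $|S_i|\leqslant K_i$, and the aim is to find
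\[
z^*=\max\Big\{\sum_{i=1}^TF(S_i)\ :\ (S_1,\ldots,S_T)\text{ is a schedule}\Big\}.
\]

The problem is polynomially solvable for $K=2$ and strongly NP-hard for $K=3$, even on series-parallel networks~\cite{BKK}. Two approximation schemes for series-parallel networks are given in~\cite{BKK}. For fixed $T$ there is an FPTAS with run-time $O(m^{6T+1}/\varepsilon^{2T})$ (Proposition~7 there), and for $K=|J|$ there is a PTAS for arbitrary $T$ (Corollary~2 there). The second scheme handles long horizons by closing all arcs in one period, which a job limit forbids. We know of no earlier approximation scheme that allows both an arbitrary horizon and an arbitrary limit.

Our main result, Proposition~\ref{prop:main}, is such a scheme. It runs in time $(m/\varepsilon)^{O(1/\varepsilon^2)}$ on series-parallel networks, and it also applies to three further classes. Table~\ref{tab:results} lists the results. Planarity, treewidth and pathwidth refer to the underlying undirected graph. A network is \emph{$st$-planar} if it has a plane drawing with $s$ and $t$ on a common face. Series-parallel networks are $st$-planar and have treewidth at most~2. As in~\cite{BKK}, we write $\mathcal C_{\text{sp}}$, $\mathcal C_{\text{bal}}$, $\mathcal C_{\text{uc}}$ and $\mathcal C_{\text{aa}}$ for the instances with a series-parallel network, with equal capacity into and out of each node other than $s$ and $t$, with unit capacities, and with $J=A$, respectively.

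\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}ll@{}}\toprule
Instance class & Result\\ \midrule
$\mathcal C_{\text{sp}}$ & PTAS, time $(m/\varepsilon)^{O(1/\varepsilon^2)}$ (Proposition~\ref{prop:main})\\
planar, bounded treewidth & PTAS (Proposition~\ref{prop:main})\\
bounded pathwidth & PTAS (Proposition~\ref{prop:main})\\
bounded capacities and treewidth & PTAS (Proposition~\ref{prop:main})\\
bounded treewidth, fixed $T$ & FPTAS (Corollary~\ref{cor:fptas})\\
$st$-planar & throughput $z^*-2\sqrt{F_0z^*}$ (Corollary~\ref{cor:sqrt})\\
planar, or capacities at most $B$ & throughput $(1-\varepsilon)z^*-O_{\varepsilon,B}(F_0)$ (Corollary~\ref{cor:additive})\\
$\mathcal C_{\text{sp}}\cap\mathcal C_{\text{bal}}\cap\mathcal C_{\text{uc}}\cap\mathcal C_{\text{aa}}$ & no $f(\varepsilon)m^{O(1)}$ scheme if $\mathrm{FPT}\neq\mathrm W[1]$ (Proposition~\ref{prop:noeptas})\\
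$\mathcal C_{\text{uc}}$, $T=2$ & no ratio above $1/2$ if $\mathrm P\neq\mathrm{NP}$ (Proposition~\ref{prop:half})\\ \bottomrule
\end{tabular}
\caption{Results. The horizon and the limits are part of the input unless stated otherwise.}\label{tab:results}
\end{table}

The scheme rests on the trivial bound $F(S)\leqslant\min_{a\in S}F_a$. For the networks in question we show that the jobs can be grouped so that this bound is almost attained on average over sufficiently many periods. It then remains to treat a constant number of periods with large flow, and for these we adapt the dynamic program and the scaling of~\cite{BKK}.

Several ingredients come from elsewhere. For $st$-planar networks we use Hassin's description of flows by dual distances~\cite{Hassin}, which Ausiello \emph{et al.}~\cite{Ausiello} used to compute all the values $F_a$. Our blocks of periods resemble linear grouping in bin packing~\cite{FL}. The closest result to our grouping lemmas that we know is due to Ahi \emph{et al.}~\cite{Ahi}. They show that a unit capacity network has $F_0+1$ maximum flows such that every arc with $F_a=F_0$ is avoided by one of them. We need a number of flows that is independent of $F_0$, and we allow general capacities.

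\paragraph{Conventions.} At most $|J|$ periods contain a job, and we may take them among those with the largest limits. We discard all other periods and those with $K_i=0$. Each of them contributes $F_0$, and adding this constant back preserves all our guarantees. We may also assume $K_i\leqslant|J|$. Next we add $\sum_iK_i-|J|\leqslant m^2$ jobs on new arcs of capacity zero, parallel to an existing arc. This changes neither the optimum nor the structural properties of the network that we use. So in Sections~\ref{sec:long} and~\ref{sec:ptas} we assume that
\[
1\leqslant K_i,\qquad T\leqslant m,\qquad\text{and every schedule has }|S_i|=K_i\text{ for all }i.
\]
We also assume that the underlying graph is connected and has no loops, since jobs on loops or in other components behave like jobs of capacity zero. A \emph{cut} is a node set $U$ with $s\in U$ and $t\notin U$. The arcs leaving and entering it are $\delta^+(U)$ and $\delta^-(U)$, and $x(S)=\sum_{a\in S}x_a$. Run-times count arithmetic operations, and $0<\varepsilon<1$.

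Section~\ref{sec:long} shows how to group the jobs when there are many periods. Section~\ref{sec:hardness} contains the lower bounds, and Section~\ref{sec:ptas} the approximation scheme.

\section{Long time horizons}\label{sec:long}

Let $r$ be a positive integer and $0<\eta\leqslant1$. We call a class of networks \emph{$(r,\eta)$-divisible} if the following task can be solved in polynomial time for the networks in the class. Given $R\subseteq A$ and positive integers $n_1,\ldots,n_r$ with sum $|R|$, partition $R$ into sets $S_1,\ldots,S_r$ with $|S_i|=n_i$ and
\begin{equation}\label{eq:divisible}
\sum_{i=1}^rF(S_i)\geqslant(1-\eta)\,rz,\qquad\text{where }z=\min_{a\in R}F_a.
\end{equation}

\subsection{General networks}

The first lemma turns divisibility into a scheduling algorithm.

\begin{lemma}\label{lem:blocks}
Let $N$ belong to an $(r,\eta)$-divisible class. Let $P$ be a set of periods, let $\kappa_\ell$ be the sum of the $\ell$ smallest limits in $P$, and let $J'\subseteq J$ have $\sum_{i\in P}K_i$ elements. In polynomial time we can distribute $J'$ over $P$, with $K_i$ jobs in period $i$, so that the following holds. If $\zeta_1\geqslant\cdots\geqslant\zeta_{|P|}\geqslant0$ and, for every $\ell$, at least $\kappa_\ell$ jobs $a\in J'$ satisfy $F_a\geqslant\zeta_\ell$, then the total flow in the periods of $P$ is at least $(1-\eta)\sum_{\ell\geqslant r}\zeta_\ell$.
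\end{lemma}
\begin{proof}
Sort the periods by non-decreasing limit and the jobs by non-increasing $F_a$. Split the periods into consecutive blocks of $r$, the last of which may be incomplete. Each block in turn receives as many of the next jobs as it can hold. We distribute the jobs of a complete block according to~\eqref{eq:divisible}, and those of an incomplete block arbitrarily.

The jobs of the $j$-th complete block are among the first $\kappa_{jr}$ jobs, so they have $F_a\geqslant\zeta_{jr}$. With $\zeta_\ell=0$ for $\ell>|P|$, the block therefore contributes at least
\[
(1-\eta)\,r\zeta_{jr}\geqslant(1-\eta)(\zeta_{jr}+\cdots+\zeta_{jr+r-1}).
\]
Summing over $j\geqslant1$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:additive}
For an $(r,\eta)$-divisible class, a schedule with throughput at least $(1-\eta)z^*-(r-1)F_0$ can be found in polynomial time.
\end{lemma}
\begin{proof}
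Apply Lemma~\ref{lem:blocks} to all periods and all jobs, and let $\zeta_\ell$ be the $\ell$-th largest flow value in an optimal schedule. The $\ell$ best periods of that schedule contain at least $\kappa_\ell$ jobs, each with $F_a\geqslant\zeta_\ell$. The omitted terms $\zeta_1,\ldots,\zeta_{r-1}$ are at most $F_0$ each.
\end{proof}

The next lemma holds in every network. It says that arcs which can be avoided one at a time can be almost avoided in a bounded number of groups. It is not needed for series-parallel networks. The proof uses the Gallai--Milgram theorem~\cite{GM}: the vertices of a digraph whose independent sets have size at most $p$ can be partitioned into at most $p$ directed paths. In an acyclic digraph a smallest such partition can be found by bipartite matching.

\begin{lemma}\label{lem:throttle}
Let $d\geqslant2$ be an integer, and let $R\subseteq A$ be nonempty with $z=\min_{a\in R}F_a>0$. Then $R$ can be partitioned into at most $(2d)^{4d^2}$ classes such that for each class there is a feasible flow $x$ of value $z$ with $x_a\leqslant z/d$ on all arcs of the class. For fixed $d$, the classes and flows can be computed in polynomial time.
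\end{lemma}
\begin{proof}
Scale the capacities so that $z=1$, and put $\mu=1/(2d^2)$. We maintain a partition of $R$ and, for each class, a feasible flow of value 1 with acyclic support. We start with the single class $R$ and any such flow. It carries at most 1 on every arc.

Consider a class with flow $x$, and let $H$ be the set of its arcs with $x_a>1/d$. The other arcs of the class stay together and keep the flow $x$. We split $H$ into at most $2d-1$ classes, and for each of them we find a feasible flow $x'$ of value 1 with $x'_a\leqslant x_a-\mu/2$ on that class. Since $4d^2\cdot\mu/2=1$, doing this to all classes for $4d^2$ rounds proves the lemma.

Decompose $x$ into $s$-$t$ paths of total weight 1. For $a,b\in H$ write $a\to b$ if the paths that use $a$ and later $b$ have total weight at least $\mu$. This defines an acyclic digraph on $H$. If it had an independent set of size $2d$, then by inclusion--exclusion the paths meeting this set would have weight at least
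\[
2d\cdot\frac1d-\binom{2d}{2}\mu>1,
\]
which is impossible. So $H$ splits into at most $2d-1$ sequences $a_1\to a_2\to\cdots\to a_n$. These are the new classes.

Fix one sequence. From the path decomposition we take a flow of value $\mu$ from $s$ to the tail of $a_1$, one from the head of $a_i$ to the tail of $a_{i+1}$ for each $i<n$, and one from the head of $a_n$ to $t$. We also put $\mu$ on each $a_i$. These pieces occupy consecutive ranges of a topological order of the support of $x$, so no two of them share an arc. Their sum is an $s$-$t$ flow $g$ of value $\mu$ with $0\leqslant g\leqslant x$ and $g_{a_i}=\mu$ for all $i$.

Define capacities $u'\leqslant u$ by $u'_{a_i}=x_{a_i}-\mu/2$ and $u'_a=u_a$ on all other arcs. Let $U$ be a cut, and suppose that exactly $j$ of the arcs $a_i$ leave $U$. If $j=0$, then $u'(\delta^+(U))\geqslant F_0\geqslant1$. If $j=1$ and $a_i$ is the leaving arc, then $u'(\delta^+(U))\geqslant F_{a_i}\geqslant1$. If $j\geqslant2$, then
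\[
x(\delta^-(U))\geqslant g(\delta^-(U))=g(\delta^+(U))-\mu\geqslant(j-1)\mu,
\]
and therefore
\[
u'(\delta^+(U))\geqslant x(\delta^+(U))-\frac{j\mu}2=1+x(\delta^-(U))-\frac{j\mu}2\geqslant1+\Big(\frac j2-1\Big)\mu\geqslant1.
\]
By the max-flow min-cut theorem there is a flow $x'\leqslant u'$ of value 1, and we can cancel its cycles.
\end{proof}

\subsection{The $st$-planar case}

In a plane network let $\lambda(a)$ and $\rho(a)$ be the faces to the left and to the right of the arc $a$.

\begin{proposition}\label{prop:stplanar}
The class of $st$-planar networks is $(r,1/r)$-divisible for every $r$, with a polynomial run-time bound that does not depend on $r$.
\end{proposition}
\begin{proof}
Draw an auxiliary edge from $s$ to $t$ through a common face. The dual network has the faces as nodes. For every $a\in A$ it has an arc $a^*$ from $\lambda(a)$ to $\rho(a)$ of length $u_a$, and a reverse arc of length zero. If the two faces next to the auxiliary edge are suitably named $f^-$ and $f^+$, then the maximum flow value equals the distance from $f^-$ to $f^+$~\cite{Hassin,Ausiello}. Consequently $F(S)$ is this distance after the lengths of the arcs $a^*$ with $a\in S$ have been set to zero.

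With distances taken for the original lengths, put
\[
\alpha_a=\min\{z,\operatorname{dist}(f^-,\lambda(a))\},\qquad\beta_a=\operatorname{dist}(\rho(a),f^+).
\]
For $a\in R$ we have $z\leqslant F_a\leqslant\operatorname{dist}(f^-,\lambda(a))+\beta_a$, and hence $\beta_a\geqslant z-\alpha_a$.

Let $S\subseteq R$ be nonempty, and consider a path from $f^-$ to $f^+$ after $S$ has been shut. If it uses no arc $a^*$ with $a\in S$, its length is at least $F_0\geqslant z$. Otherwise let $a^*$ be the first and $b^*$ the last such arc. Then the length is at least $\alpha_a+\beta_b\geqslant z-(\alpha_b-\alpha_a)$. Thus
\[
F(S)\geqslant z-\Big(\max_{a\in S}\alpha_a-\min_{a\in S}\alpha_a\Big).
\]
Now sort $R$ by $\alpha_a$ and cut the list into consecutive pieces of sizes $n_1,\ldots,n_r$. All $\alpha_a$ lie in $[0,z]$, so the differences in brackets add up to at most $z$. Hence $\sum_iF(S_i)\geqslant(r-1)z$.
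\end{proof}

\begin{corollary}\label{cor:sqrt}
For $st$-planar networks, a schedule with throughput at least $z^*-2\sqrt{F_0z^*}$ can be found in polynomial time.
\end{corollary}
\begin{proof}
Assume $z^*>0$. Apply Lemma~\ref{lem:additive} for $r=1,\ldots,T$ and keep the best schedule. The value $r=\lceil\sqrt{z^*/F_0}\rceil$ is among those tried, because $z^*\leqslant TF_0$. For this value the loss is at most $z^*/r+(r-1)F_0\leqslant2\sqrt{F_0z^*}$.
\end{proof}

\subsection{Planar networks, bounded pathwidth and bounded capacities}

In three classes of networks, arcs that carry little flow can be closed completely in a bounded number of groups.

\begin{lemma}\label{lem:light}
Let $d\geqslant2$ and $z\geqslant1$ be integers, let $x$ be a feasible flow of value $z$, and let $R'$ be a set of arcs with $x_a\leqslant z/d$ for all $a\in R'$. Then $R'$ can be partitioned into at most $c$ classes $S$ with $F(S)\geqslant(1-b/d)z$, where
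\begin{enumerate}
\item[(a)] $b=2$ and $c=d$ if $N$ is planar;
\item[(b)] $b=2^{k+2}$ and $c=(d+1)^{2^{k+1}}$ if $N$ has pathwidth at most $k$;
\item[(c)] $b=3B$ and $c=2^d$ if all capacities are at most $B$.
\end{enumerate}
For fixed $d$ and $k$ the partition can be computed in polynomial time.
\end{lemma}
\begin{proof}
In (a) and (b) we scale so that $z=1$.

\medskip\noindent\textbf{(a)} Let $\chi$ be the incidence vector of a directed $s$-$t$ path. Then $x-\chi$ is a circulation, possibly with negative entries. In a plane graph the circulations are exactly the differences of face potentials (see for instance~\cite{KNK}). So there is a function $\varphi$ on the faces with
\[
x_a-\chi_a=\varphi(\rho(a))-\varphi(\lambda(a))\qquad\text{for all }a\in A.
\]
For $j=0,\ldots,d-1$, class $j$ consists of the arcs $a\in R'$ for which the fractional part of $\varphi(\lambda(a))$ lies in $[j/d,(j+1)/d)$.

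Fix $j$. Let $W=[j/d,(j+2)/d]+\mathbb Z$ and $\psi(y)=\int_0^y\mathbf 1_W$, so that $\psi(y+1)=\psi(y)+2/d$. Define
\[
g_a=\psi\big(\varphi(\lambda(a))+x_a\big)-\psi\big(\varphi(\lambda(a))\big)
=\psi\big(\varphi(\rho(a))\big)-\psi\big(\varphi(\lambda(a))\big)+\frac2d\chi_a.
\]
The second expression shows that $g$ is an $s$-$t$ flow of value $2/d$. The first shows that $0\leqslant g\leqslant x$, and that $g_a=x_a$ on class $j$. Hence $x-g$ is a feasible flow of value $1-2/d$ that avoids class $j$.

\medskip\noindent\textbf{(b)} Compute a path decomposition of width at most $k$~\cite{Bodlaender}, and order the arcs $a_1,\ldots,a_m$ by the first bag that contains both of their ends. Let $X_\ell$ be the set of nodes incident both with an arc of index at most $\ell$ and with an arc of larger index. Then $X_0=X_m=\varnothing$, and every other $X_\ell$ is contained in the bag of $a_\ell$.

For each $\ell$, give the subsets of $X_\ell$ distinct labels from $\{1,\ldots,2^{k+1}\}$. Let $\sigma_\ell(U)$ be the label of $U\cap X_\ell$. For a label $\sigma$ put
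\[
\varphi_\ell(\sigma)=\min\Big(\{1\}\cup\big\{x\big(\delta^+(U)\cap\{a_1,\ldots,a_\ell\}\big)\ :\ U\text{ a cut with }\sigma_\ell(U)=\sigma\big\}\Big).
\]
Each value is obtained by a minimum cut computation. We classify $a_\ell\in R'$ by the vector $(\lfloor d\varphi_\ell(\sigma)\rfloor)_\sigma$, which has at most $c$ possible values.

Fix a class $S$ and a cut $U$, and write $f_\ell=\varphi_\ell(\sigma_\ell(U))$. Then $f_0=0$, and $f_m=1$ because $x$ has value 1. Moreover
\begin{equation}\label{eq:step}
f_\ell-f_{\ell-1}\leqslant x\big(\delta^+(U)\cap\{a_\ell\}\big).
\end{equation}
This is clear if $f_{\ell-1}=1$. Otherwise take a cut that attains $f_{\ell-1}$, and make it agree with $U$ on all nodes not incident with $a_1,\ldots,a_{\ell-1}$. The resulting cut agrees with $U$ on $X_\ell$ and on the ends of $a_\ell$, and this proves~\eqref{eq:step}.

Let $I=\{\ell:a_\ell\in S\cap\delta^+(U)\}$. We cover $I$ by disjoint intervals $[p,p']$. In each step $p$ is the smallest uncovered element of $I$, and $p'$ is the largest element of $I$ with $\sigma_{p'}(U)=\sigma_p(U)$. No label is chosen twice, so there are at most $2^{k+1}$ intervals. As $a_p$ and $a_{p'}$ belong to the same class, $f_{p'}-f_p\leqslant1/d$. By~\eqref{eq:step}, $f_p-f_{p-1}\leqslant1/d$. So the increments of $f$ over each interval add up to at most $2/d$. Applying~\eqref{eq:step} outside the intervals gives
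\[
1=f_m-f_0\leqslant x\big(\delta^+(U)\setminus S\big)+2^{k+2}/d.
\]
Since $x\leqslant u$ and $U$ was arbitrary, $F(S)\geqslant1-2^{k+2}/d$.

\medskip\noindent\textbf{(c)} Suppose first that $z\geqslant d/2$. Take $z$ paths that form a feasible integral flow, and split them into $d$ groups of at most $\lceil z/d\rceil\leqslant3z/d$ paths. Classify the arcs of $R'$ by the set of groups that use them. An arc is used by at most $B$ groups, so a class can be avoided by deleting at most $3Bz/d$ paths.

If $z<d/2$, we split a doubled flow, in the spirit of~\cite{Ahi}. By the integrality of network flows there is an integral flow $y$ of value $2z$ with $y\leqslant\lceil2x\rceil\leqslant2u$. In particular $y\leqslant1$ on $R'$. For the same reason there is an integral flow $y'$ of value $z$ with $\lfloor y/2\rfloor\leqslant y'\leqslant\lceil y/2\rceil$. Both $y'$ and $y-y'$ are feasible flows of value $z$, and every arc of $R'$ is avoided by one of them. So two classes suffice.
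\end{proof}

\begin{proposition}\label{prop:divisible}
Fix $k$, $B$ and $0<\eta\leqslant1$. Each of the following classes is $(r,\eta)$-divisible for some constant $r$: the planar networks, the networks of pathwidth at most $k$, and the networks with capacities at most $B$.
\end{proposition}
\begin{proof}
Take $b$ from Lemma~\ref{lem:light}, put $d=\lceil2b/\eta\rceil$, and let $c$ be the corresponding number of classes. Put $C=c\,(2d)^{4d^2}$ and $r=\lceil2C/\eta\rceil$. For $z=0$ there is nothing to prove in~\eqref{eq:divisible}. Otherwise Lemma~\ref{lem:throttle}, followed by Lemma~\ref{lem:light}, partitions $R$ into at most $C$ classes $S$ with $F(S)\geqslant(1-\eta/2)z$.

List $R$ class by class, and cut the list into consecutive pieces of sizes $n_1,\ldots,n_r$. Fewer than $C$ pieces meet more than one class. Hence
\[
\sum_{i=1}^rF(S_i)\geqslant(r-C)(1-\eta/2)z\geqslant(1-\eta/2)^2rz\geqslant(1-\eta)rz.\qedhere
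\]
\end{proof}

Together with Lemma~\ref{lem:additive}, this gives a guarantee that needs no bound on the treewidth.

\begin{corollary}\label{cor:additive}
Fix $\varepsilon$ and $B$. For planar networks, and for networks with capacities at most $B$, a schedule with throughput at least $(1-\varepsilon)z^*-O_{\varepsilon,B}(F_0)$ can be found in polynomial time. \qed
\end{corollary}

\section{Hardness results}\label{sec:hardness}

Both reductions in this section use the same limit $K$ in every period. The first one starts from \textsc{Bin Packing} with $n$ items and $h$ bins of capacity $C$. With the numbers written in unary, this problem is W[1]-hard for the parameter $h$~\cite{JKMS}. Under the Exponential Time Hypothesis (ETH) it cannot be solved in time $2^{o(n)}C^{o(h)}$, where $h$ is treated as a constant~\cite[Theorem~1.1]{BDW}. Our gadget builds on the paths of jobs used in~\cite[Proposition~5]{BKK}. The difference is that here the optimal value is bounded in terms of the number of bins alone.

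\begin{proposition}\label{prop:noeptas}
Consider \textsc{MFASS} on $\mathcal C_{\textup{sp}}\cap\mathcal C_{\textup{bal}}\cap\mathcal C_{\textup{uc}}\cap\mathcal C_{\textup{aa}}$, and let $f$ be any computable function. There is no $(1-\varepsilon)$-approximation scheme with run-time $f(\varepsilon)m^{O(1)}$ unless $\mathrm{FPT}=\mathrm W[1]$. There is none with run-time $f(\varepsilon)m^{o(1/\sqrt\varepsilon)}$ unless ETH fails.
\end{proposition}
\begin{proof}
Let the item sizes be positive integers $p_1,\ldots,p_n$. We may assume $\sum_jp_j\leqslant hC$ and $h\geqslant2$. The gadget for item $j$ consists of $h$ parallel paths, namely one \emph{long} path with $p_j+1$ arcs and $h-1$ single arcs. The network is the series composition of the $n$ gadgets. Every arc has capacity 1 and a job, $T=h$ and $K=C+n$. The instance lies in the stated class, and it is feasible because $m=\sum_jp_j+nh\leqslant hK$.

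For a given schedule let $d_{ij}$ be the number of paths of gadget $j$ on which period $i$ closes an arc, and let $d_i=\max_jd_{ij}$. The flow in period $i$ is $h-d_i$. Every path is closed at some time, so
\begin{equation}\label{eq:paths}
\sum_{i=1}^hd_i\geqslant\sum_{i=1}^hd_{ij}\geqslant h\qquad\text{for all }j.
\end{equation}
Thus $z^*\leqslant h(h-1)$. We claim that equality holds if and only if the items can be packed.

Given a packing, close the long path of gadget $j$ in the period that corresponds to the bin of item $j$. Close the single arcs of the gadget in the other periods, one in each. Every period then has at most $C+n$ jobs and flow $h-1$.

Conversely, throughput $h(h-1)$ forces equality throughout~\eqref{eq:paths}. Then each path has all its jobs in one period, and $d_{ij}=d_i$ for all $i$ and $j$. Put item $j$ into the bin whose period contains its long path. A period with a nonempty bin has $d_i\geqslant1$, so it has a job in every gadget. Its number of jobs is therefore at least $n$ plus the load of the bin, and so the load is at most $C$.

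For $\varepsilon=1/h^2$ we have $(1-\varepsilon)h(h-1)>h(h-1)-1$. Since throughputs are integers, a $(1-\varepsilon)$-approximation decides the \textsc{Bin Packing} instance. Both statements now follow from $m\leqslant h(C+n)$ and $1/\sqrt\varepsilon=h$.
\end{proof}

The second result shows that, for bounded capacities, the additive term in Corollary~\ref{cor:additive} cannot be omitted and a PTAS needs some restriction on the graph. The use of long and short connecting paths follows Li, McCormick and Simchi-Levi~\cite{LMS}.

\begin{proposition}\label{prop:half}
Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm for the instances in $\mathcal C_{\textup{uc}}$ with $T=2$ has an approximation ratio greater than $1/2$.
\end{proposition}
\begin{proof}
It is NP-complete to decide whether a digraph $D$ has arc-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$~\cite{FHW}. Let $D$ have $n$ arcs. Add nodes $s$, $s'$ and $t$, and arcs $(s,s')$, $(s',s_2)$ and $(t_1,t)$. Also add two \emph{long} paths with $n+2$ arcs each, one from $s'$ to $s_1$ and one from $t_2$ to $t$. All capacities are 1, every arc except $(s,s')$ has a job, and $K=2n+3$. Then $|J|=3n+6\leqslant2K$, and the flow in a period is 0 or 1.

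The jobs on a path used in one period are done in the other period. So $z^*=2$ if and only if there are two $s$-$t$ paths with no common job and at most $K$ jobs each. (Given such paths, the remaining jobs can be distributed because $|J|\leqslant2K$.) A path that uses both long paths has more than $K$ jobs, and a path that uses only one of them has at most $K$. Hence such a pair exists if and only if $D$ has the required arc-disjoint paths. A ratio greater than $1/2$ distinguishes $z^*=2$ from $z^*\leqslant1$.
\end{proof}

\section{A PTAS for arbitrary $T$ and $K$}\label{sec:ptas}

The additive loss in Lemma~\ref{lem:additive} matters when a few periods carry much of the flow. We deal with these periods by dynamic programming. The next lemma carries the method of~\cite[Section~3]{BKK} from series-parallel networks over to bounded treewidth, and from the whole horizon over to a subset of the periods.

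\begin{lemma}\label{lem:dp}
Fix $k\geqslant1$. Let $N$ have treewidth at most $k$, and let $Q$ be a set of $q$ periods. Let $z_Q^*$ be the maximum of $\sum_{i\in Q}F(S_i)$ over all disjoint sets $S_i\subseteq J$ with $|S_i|=K_i$ for $i\in Q$. Such sets with total flow at least $(1-\varepsilon)z_Q^*$ can be found in time $(mq/\varepsilon)^{O(kq)}$.
\end{lemma}
\begin{proof}
We may assume $z_Q^*>0$. Fix optimal sets $S_i^*$. In the period with the largest flow take a minimum cut, and let $M$ be the largest capacity of an open arc leaving it. Then $0<M\leqslant z_Q^*$, and $F(S_i^*)\leqslant mM$ for all $i\in Q$. We try every positive arc capacity as the value of $M$ and keep the best result.

Put $L=\varepsilon M/(mq)$ and $u'_a=\lfloor\min\{u_a,mM\}/L\rfloor\leqslant m^2q/\varepsilon$. Let $F'$ denote maximum flow values for the capacities $u'$. Comparing the capacities of each cut, we get for every $S\subseteq A$
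\[
F(S)\geqslant LF'(S)\geqslant\min\{F(S),mM\}-mL.
\]
So sets that are optimal for $u'$ have total flow at least $z_Q^*-qmL\geqslant(1-\varepsilon)z_Q^*$ for the capacities $u$.

It remains to solve the problem for $u'$ exactly, and for this integral flows suffice. Compute a rooted binary tree decomposition of width at most $k$ with $O(m)$ bags~\cite{Bodlaender}, and add $s$ and $t$ to every bag. Assign each arc to one bag that contains both of its ends. By duplicating bags we ensure that no bag gets more than one arc.

For a tree node $w$ let $A_w$ be the set of arcs assigned to its subtree. A \emph{partial solution} at $w$ consists of disjoint sets $S_i\subseteq J\cap A_w$ and integral vectors $0\leqslant x^i\leqslant u'$ on $A_w$, for $i\in Q$. We require that $x^i$ vanishes on $S_i$ and satisfies flow conservation at all nodes outside the bag of $w$. Its \emph{signature} lists, for each $i\in Q$, the number $|S_i|$ and the net outflow of $x^i$ at each node of the bag. The number of possible signatures is at most
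\[
\big((m+1)(2m^3q/\varepsilon+1)^{k+3}\big)^q.
\]

We compute the attainable signatures from the leaves upwards, storing one partial solution for each. At $w$ we combine one signature from each child with every choice of flows and of at most one outage period for the arc of $w$. Job counts and net outflows are added. A combination is discarded if a node that lies in the bag of a child, but not in the bag of $w$, has nonzero net outflow in some period. This is correct because all arcs at such a node are assigned to the subtree of that child.

At the root we consider the signatures with $|S_i|=K_i$ for all $i\in Q$ and with zero net outflow at all nodes other than $s$ and $t$. Among them we choose one with the largest total net outflow at $s$.
\end{proof}

Taking $Q=\{1,\ldots,T\}$ extends the FPTAS of~\cite{BKK} beyond series-parallel networks.

\begin{corollary}\label{cor:fptas}
For fixed $T$, \textsc{MFASS} has an FPTAS on networks of bounded treewidth. \qed
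\end{corollary}

Algorithm~\ref{alg:ptas} combines Lemmas~\ref{lem:dp} and~\ref{lem:blocks}. Its first step pays no attention to the later periods, and it may take jobs that they would have preferred. This does no harm, because Lemma~\ref{lem:blocks} only needs to know how many jobs with a large value $F_a$ are left.

\begin{algorithm}[htb]
\caption{Approximation scheme for an $(r,\varepsilon/2)$-divisible class of bounded treewidth}\label{alg:ptas}
\begin{tabbing}
.....\=.....\=\kill
$q\leftarrow\min\{T,\lceil2r/\varepsilon\rceil\}$\\
\textbf{for} every set $Q$ of $q$ periods \textbf{do}\\
\> choose the sets $S_i$, $i\in Q$, by Lemma~\ref{lem:dp} with accuracy $\varepsilon/2$\\
\> distribute the remaining jobs over the remaining periods by Lemma~\ref{lem:blocks}\\
return the best schedule found
\end{tabbing}
\end{algorithm}

\begin{proposition}[Main result]\label{prop:main}
Fix $k\geqslant1$ and $B$. With $T$ and $K_1,\ldots,K_T$ as part of the input, \textsc{MFASS} has a PTAS on each of the following classes:
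\begin{enumerate}
\item[(a)] planar networks of treewidth at most $k$;
\item[(b)] networks of pathwidth at most $k$;
\item[(c)] networks of treewidth at most $k$ with capacities at most $B$.
\end{enumerate}
For $st$-planar networks of treewidth at most $k$ the run-time is $(m/\varepsilon)^{O(k/\varepsilon^2)}$. In particular, it is $(m/\varepsilon)^{O(1/\varepsilon^2)}$ for series-parallel networks.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:divisible}, each of the three classes is $(r,\varepsilon/2)$-divisible for a constant $r$. For $st$-planar networks Proposition~\ref{prop:stplanar} allows $r=\lceil2/\varepsilon\rceil$, so that $q=O(1/\varepsilon^2)$. Algorithm~\ref{alg:ptas} tries at most $T^q\leqslant m^q$ sets $Q$, and the run-time bounds follow from Lemmas~\ref{lem:dp} and~\ref{lem:blocks}.

If $q=T$, the guarantee is that of Lemma~\ref{lem:dp}. So let $q=\lceil2r/\varepsilon\rceil<T$. Take an optimal schedule and rank its periods by their flow values $z_1\geqslant\cdots\geqslant z_T$. Consider the iteration in which $Q$ consists of the $q$ best periods, and let $P$ be the set of the other periods. The first step obtains a total flow of at least $(1-\varepsilon/2)(z_1+\cdots+z_q)$ in $Q$.

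For $\ell\leqslant T-q$, the $q+\ell$ best periods of the optimal schedule are those in $Q$ and $\ell$ periods of $P$. They contain at least $\sum_{i\in Q}K_i+\kappa_\ell$ jobs, with $\kappa_\ell$ as in Lemma~\ref{lem:blocks}, and each of these jobs has $F_a\geqslant z_{q+\ell}$. The first step uses exactly $\sum_{i\in Q}K_i$ jobs. So at least $\kappa_\ell$ jobs with $F_a\geqslant z_{q+\ell}$ remain, whichever jobs it chose. By Lemma~\ref{lem:blocks} with $\zeta_\ell=z_{q+\ell}$, the second step obtains at least $(1-\varepsilon/2)\sum_{i\geqslant q+r}z_i$.

The only terms not accounted for are the $z_i$ with $q<i<q+r$. Each is at most $z^*/q$, so their sum is at most $rz^*/q\leqslant\varepsilon z^*/2$. The throughput is therefore at least $(1-\varepsilon/2)^2z^*\geqslant(1-\varepsilon)z^*$.
\end{proof}

\begin{remark}
For series-parallel networks the degree of our run-time is $O(1/\varepsilon^2)$, and Proposition~\ref{prop:noeptas} excludes degree $o(1/\sqrt\varepsilon)$ under ETH. We have not closed this gap. In the special case $K=|J|$ the scheme of~\cite{BKK} has the smaller degree $O(1/\varepsilon)$. For networks that are not $st$-planar, Lemma~\ref{lem:throttle} makes our degree at least exponential in $1/\varepsilon$. We do not know whether all networks of bounded treewidth admit a PTAS. Lemma~\ref{lem:light} is the only step of the proof that is missing for them.
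\end{remark}

\end{document}
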